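# Long Steps Can Stall a Primal-Dual Interior-Point Method on a Fixed Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear complementarity problems, quadratic programming, linear programming, primal-dual interior-point algorithms, step-length, lower bounds.

**Abbreviated Title:** Long Steps Can Stall an Interior-Point Method

## Abstract

Ji, Potra, Tapia and Zhang obtained polynomial complexity and superlinear convergence for monotone linear complementarity problems by taking long steps in a neighborhood $x_iy_i\ge\gamma\mu$ of the central path. We show that these steps cannot be lengthened freely. On one integer problem of dimension seven, from an open set of starting points independent of $\gamma$, the longest-step version of their algorithm (with upper neighborhood parameter at least $13/2$) needs $\Theta(L/\sqrt\gamma)$ iterations to gain $L$ bits. On the same problem, let the centering parameters be bounded away from zero and one, and let the steps be fractions $\tau_k$ of the distance to the boundary, all sufficiently close to one. Then, from an open set of starting points, the gap tends to zero if and only if $\sum(1-\tau_k)=\infty$. For linear programs with 18 variables we obtain an example of nonconvergence and, with data depending on $\gamma$, an $\Omega(\gamma^{-1/2})$ lower bound. We also prove an upper bound $O(\gamma^{-1+2^{-n}}L)$ in each fixed dimension $n$.

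## 1 Introduction

Fast local convergence of the primal-dual method of Kojima, Mizuno and Yoshise [6] calls for long steps. In the theory of Zhang, Tapia and Dennis [15] and Zhang, Tapia and Potra [16], the fraction $\tau_k$ of the distance to the boundary tends to one. Zhang and Tapia [14] reconciled this with polynomiality for linear programming (LP) by stepping to the edge of a wide neighborhood $\gamma\mu\le x_iy_i\le\Gamma\mu$, where $\mu=x^Ty/n$. Ji, Potra, Tapia and Zhang [4] added a gap-minimizing safeguard and so covered convex quadratic programming (QP) and monotone linear complementarity problems (LCP).

The $O(nL)$ bound of [4] treats $\gamma$ as a constant. Its proof gives a factor $\Gamma/\gamma^2$, and the standard long-step analysis gives $1/\gamma$; see Wright [13]. One might hope to remove this factor, or to replace it by $\log(1/\gamma)$, since decreasing $\gamma$ only permits longer steps. Indeed, the complexity of potential reduction [7] depends only logarithmically on the initial centrality, and Kojima, Megiddo and Mizuno [5] gave convergent large-step rules for LP that use no neighborhood.

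The lower bounds of Todd and Ye [11] and of Allamigeon, Benchimol, Gaubert and Joswig [1] concern growth with the dimension and do not decide this question. The examples of nonconvergence known to us concern other settings: affine scaling (Mascarenhas [8], Muramatsu and Vanderbei [10]), corrector directions (Cartis [2]) and infeasible methods for nonconvex problems (Wächter and Biegler [12]).

In this paper we show that a power of $1/\gamma$ is unavoidable, even when the problem and the starting point are fixed. Our results concern feasible iterates and the ordinary Newton direction, under the parameter rules of Section 2.

- On a fixed monotone LCP with $n=7$, for $\Gamma\ge13/2$ and an open set of starting points, the gap eventually decreases by a factor $1-\Theta(\sqrt\gamma)$ at every iteration.
- On the same problem, with fixed centering and all $\tau_k$ near one, letting $\tau_k\to1$ destroys linear convergence from an open set of starting points. If $1-\tau_k$ is summable, the gap does not tend to zero.
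- In LP with 18 variables, the gap can fail to tend to zero when $\tau_k\to1$ geometrically. For $\Gamma\ge8$, reducing it by a quarter can take $\Omega(\gamma^{-1/2})$ iterations.
- Without the safeguard introduced in [4], the gap can tend to infinity.
- In fixed dimension the factor $1/\gamma$ can be improved to $\gamma^{-1+2^{-n}}$, and steps of length $\Omega(\sqrt\gamma)$ always recur.

We use the formulation of [4]:

$$Mx+Ny=h,\qquad x_iy_i=0\quad(1\le i\le n),\qquad (x,y)\ge0. \tag{1.1}$$

Here $M,N\in\mathbf R^{n\times n}$, and the problem is monotone: $Mu+Nv=0$ implies $u^Tv\ge0$. This includes LP, QP and the LCP $y=Mx+q$ with $M$ positive semi-definite.

Subscripts on vectors denote components, and $(x^k,y^k)$ is the $k$-th iterate. We write $w_i=x_iy_i$, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The $e_i$ are the unit vectors, and $\|\cdot\|$ is the Euclidean norm. When the iteration index is dropped, a superscript $+$ marks the next iterate.

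Section 2 states the algorithms. Section 3 analyzes one step near a particular boundary point. Sections 4 and 5 give the examples for LCP and QP, and for LP. Section 6 proves the upper bounds, and Section 7 contains concluding remarks.

## 2 Algorithms

**Algorithm 1.** *Given a strictly feasible pair $(x^0,y^0)$, for $k=0,1,\ldots$ do*

**Step 1.** *Choose $\sigma_k\in(0,1)$ and solve*

$$M\Delta x+N\Delta y=0,\qquad y_i^k\Delta x_i+x_i^k\Delta y_i=\sigma_k\mu_k-w_i^k\quad(1\le i\le n). \tag{2.1}$$

**Step 2.** *Let $\hat\alpha_k$ be the largest step that keeps the variables nonnegative. Choose $\tau_k\in(0,1)$ and put $\alpha_k=\tau_k\hat\alpha_k$.*

**Step 3.** *Set $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha_k(\Delta x,\Delta y)$.*

An argument $\alpha$ denotes the value after a step of length $\alpha$. Thus

$$w_i(\alpha)=(1-\alpha)w_i+\alpha\sigma_k\mu+\alpha^2\Delta x_i\Delta y_i. \tag{2.2}$$

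Monotonicity and (2.1) give

$$\Delta x^T\Delta y\ge0,\qquad 4w_i\Delta x_i\Delta y_i\le(\sigma_k\mu-w_i)^2\le\sigma_k^2\mu^2+w_i^2. \tag{2.3}$$

The direction is affine in $\sigma_k$. Write $\Delta x_i/x_i=p_i^N+\sigma_kp_i^C$ and $\Delta y_i/y_i=q_i^N+\sigma_kq_i^C$. Let $\omega_k$ be the largest absolute value among the $4n$ products $p_i^Nq_i^N$, $p_i^Nq_i^C$, $p_i^Cq_i^N$, $p_i^Cq_i^C$.

**Algorithm 2.** *Fix $0<s\le\sigma<1$, $0<\gamma\le1/2$ and $\Gamma\ge2$, with $\gamma\mu_0\le w_i^0\le\Gamma\mu_0$ for all $i$. In Algorithm 1 choose*

$$\min(s,12\Gamma\omega_k)\le\sigma_k\le\sigma,\qquad \alpha_k=\min(1,\alpha_k^\gamma,\alpha_k^\Gamma,\alpha_k^\nu). \tag{2.4}$$

*Here $\alpha_k^\gamma$ is the first positive root of $\min_iw_i(\alpha)=\gamma\mu(\alpha)$, $\alpha_k^\Gamma$ is the first positive root of $\max_iw_i(\alpha)=\Gamma\mu(\alpha)$, and $\alpha_k^\nu=(1-\sigma_k)n\mu_k/(2\Delta x^T\Delta y)$. A quantity that does not exist is taken to be $+\infty$.*

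With $s=\sigma/2$, rule (2.4) covers every centering parameter allowed in [4] under the condition $\rho^u\ge24\Gamma$ of its superlinear convergence theorem. It also covers the usual choice $\sigma_k\in[s,\sigma]$. In [4] the neighborhood may be narrowed at any iteration. We keep it fixed, which is the choice giving the longest step. We also allow $\Gamma\ge n$, which removes the upper restriction.

**Lemma 2.1.** *In Algorithm 2:*

(i) *$\mu_{k+1}\le(1-(1-\sigma)\alpha_k/2)\mu_k$.*

(ii) *If $\sigma_k\ge s$, then $\alpha_k\ge\min(s,1-\sigma)\min_iw_i^k/(2n\mu_k)$.*

(iii) *If $\sigma_k<s$, then $\alpha_k\ge1-\sigma$. Moreover, the step to the boundary from $(x^k,y^k)$ then exceeds $1/2$ for every centering parameter in $(0,1)$.*

**Proof:** Part (i) follows from (2.2) and $\alpha_k\le\alpha_k^\nu$.

Suppose $|\Delta x_i\Delta y_i|\le B\mu$ for all $i$. For $0\le\alpha\le1$, (2.2) gives

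$$w_i(\alpha)-\gamma\mu(\alpha)\ge\tfrac12\alpha\mu(\sigma_k-3B\alpha),\qquad \Gamma\mu(\alpha)-w_i(\alpha)\ge\alpha\mu(\sigma_k-B\alpha).$$

Hence $\alpha_k\ge\min(1,\sigma_k/(3B),(1-\sigma)/(2B))$. By (2.3) we may take $B=n\mu/(2\min_iw_i)$, which proves (ii).

If $\sigma_k<s$, then $|\Delta x_i\Delta y_i|\le4\omega_k\Gamma\mu\le\sigma_k\mu/3$. Taking $B=\sigma_k/3$ gives $\alpha_k\ge1-\sigma$. Finally, suppose that the step to the boundary is at most $1/2$ for some centering parameter. For some $i$, one of $\Delta x_i/x_i$ and $\Delta y_i/y_i$ is at most $-2$. Their sum is at least $-1$, so the other is at least $1$. Thus $4\omega_k\ge2$, contrary to $12\Gamma\omega_k\le\sigma_k$. □

The next lemma uses the standard QP associated with an LCP [3].

**Lemma 2.2.** *Every run of Algorithm 1 or 2 on a monotone LCP $y=Mx+q$ of dimension $n$ is reproduced, with the same $\mu_k,\sigma_k,\alpha_k,\hat\alpha_k$, on the convex QP in $2n$ variables*

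$$\text{minimize } q^Tu+\tfrac12u^T(M+M^T)u\quad\text{subject to } Mu-v=-q,\ (u,v)\ge0.$$

*If $M$ is skew-symmetric, this QP is an LP.*

**Proof:** The dual slack for a multiplier $z$ is $(q+(M+M^T)u-M^Tz,\ z)$. Taking $(u,v)=(x,y)$ and $z=x$ makes it $(y,x)$. This embedding preserves feasibility and lists each product $w_i$ twice. It carries the solution of (2.1) to the unique solution of the corresponding system for the QP. All quantities used in the parameter choices are unchanged. □

## 3 A Trap near the Boundary

Let

$$A=\begin{pmatrix}1&2&0&-6&2&6\\0&1&2&6&-6&2\\2&0&1&2&6&-6\\16&4&8&25&25&25\\8&16&4&25&25&25\\4&8&16&25&25&25\end{pmatrix},\qquad g=\begin{pmatrix}1\\1\\1\\5\\5\\5\end{pmatrix}.$$

Then $A+A^T=2gg^T$, so $A$ is positive semi-definite. Its first two columns are

$$a=(1,0,2,16,8,4)^T,\qquad b=(2,1,0,4,16,8)^T.$$

All four $3\times3$ blocks are circulant. Hence $A$ is invariant under the relabeling

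$$(x_1,\ldots,x_6)\leftarrow(x_2,x_3,x_1,x_5,x_6,x_4), \tag{3.1}$$

applied to both $x$ and $y$. The upper left block is familiar from examples on which pivoting methods behave badly; see Morris [9].

At $(x,y)=(e_1,a)$ both $x_2$ and $y_2$ vanish. Near this point the Newton direction is very long and points toward $(e_2,b)$, where $x_3$ and $y_3$ both vanish. A tiny step-length therefore carries the iterate from one such point to the next. The last three coordinates are chosen to make this cycle attracting.

For positive $x,y\in\mathbf R^6$ put $\ell=g^Tx$. We say that the pair is *aligned with $e_1$* if

$$x_4<x_2/2,\qquad x_5<x_2,\qquad x_6<2x_2. \tag{3.2}$$

For such a pair define

$$T=\frac{x_2+y_2}{\ell},\qquad V=\frac{\Phi(x_2+y_2,x_3,x_4)}{\ell},\qquad \Phi(z_1,z_2,z_3)=z_1+10z_2+4z_3+(z_1-28z_3)_+ .$$

Alignment with $e_2$ or $e_3$, and the corresponding $T$ and $V$, are defined after applying (3.1) once or twice.

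Throughout this section $(x,y)$ is aligned with $e_1$, and $(\Delta x,\Delta y)$ satisfies

$$y_i\Delta x_i+x_i\Delta y_i=\lambda\ell^2-x_iy_i\qquad(1\le i\le6) \tag{3.3}$$

for some $\lambda>0$. We allow errors $d=y-Ax$ and $\Delta d=\Delta y-A\Delta x$, and assume

$$V\le\varepsilon\min(1,\lambda),\qquad\|d\|\le\varepsilon\ell,\qquad\|\Delta d\|\le\lambda\ell+\varepsilon\|\Delta x\|. \tag{3.4}$$

Here $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. All $O(\cdot)$ constants in this section are absolute, and $\hat\alpha$ is the step to the boundary for these twelve variables. By homogeneity we take $\ell=1$ in the proofs.

**Lemma 3.1.** *We have*

$$\hat\alpha=(1+O(\varepsilon))\frac T\lambda,\qquad \frac{\hat\alpha}{\ell}(\Delta x,\Delta y)=(e_2-e_1,\ b-a)+O(\varepsilon),$$

*and only $x_1$ or $y_3$ can vanish at $\hat\alpha$. If $\ell=1$ and $(1-\varepsilon)\hat\alpha\le\alpha\le\hat\alpha$, then, each up to a factor $1+O(\varepsilon)$,*

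$$x_3(\alpha)=\frac T2+2x_3,\quad x_4(\alpha)=\frac T{16}+\frac74x_4,\quad x_5(\alpha)=\frac T8,\quad x_6(\alpha)=\frac T4. \tag{3.5}$$

**Proof:** By (3.2) and (3.4), $(x,y)=(e_1,a)+O(\varepsilon)$. Put $H=1+\lambda+\varepsilon\|\Delta x\|$ and $\xi=\Delta x_2$.

For $i\ge3$, equation (3.3) gives $\Delta x_i=O(H)$. For $i=1$ it gives $\Delta x_1+\Delta y_1=O(H)$, while $\Delta y_1=\Delta x_1+2\xi+O(H)$. Hence

$$(\Delta x,\Delta y)=\xi(e_2-e_1,\ b-a)+O(H),$$

and so $H=O(1+\lambda+\varepsilon|\xi|)$. Dividing the equation for $i=2$ by $T$ gives $\xi=\lambda/T+O(H)$. By (3.4), $1+\lambda\le2\varepsilon\lambda/T$. Therefore

$$\frac T\lambda(\Delta x,\Delta y)=(e_2-e_1,\ b-a)+O(\varepsilon).$$

In particular, the first zero of $x_1(\alpha)$ or $y_3(\alpha)$ is at $(1+O(\varepsilon))T/\lambda$.

For every $\alpha$ of this form we have $\alpha=O(\varepsilon)$ and $(x(\alpha),y(\alpha))=(e_2,b)+O(\varepsilon)$. Equation (3.3) can be written as

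$$y_i\,x_i(\alpha)=\alpha\lambda+x_i\big((2-\alpha)y_i-y_i(\alpha)\big).$$

For $i\ge3$ this yields

$$x_i(\alpha)=T/a_i+(2-b_i/a_i)x_i+O(\varepsilon(T+x_i)).$$

Since $x_5,x_6\le2T$, we obtain (3.5). Thus the other ten variables are positive at the first zero of $x_1$ or $y_3$, and that zero is $\hat\alpha$. □

We take $\varepsilon_0\le1/10$ so small that the $O(\varepsilon)$ terms in Lemma 3.1 are at most $1/10$.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. After a step $\tau\hat\alpha$ with $0<1-\tau\le\varepsilon$, the new pair is aligned with $e_2$, and*

$$x_3^+\le\ell V,\qquad T^+\ge1-\tau,\qquad V^+\le0.9\,V+C_0\big(1-\tau+|d_3^+|/\ell\big). \tag{3.6}$$

*Here $T^+$ and $V^+$ refer to $e_2$, while the components of $x^+$ and $d^+=y^+-Ax^+$ keep the old labels.*

**Proof:** Alignment with $e_2$ means $x_5^+<x_3^+/2$, $x_6^+<x_3^+$ and $x_4^+<2x_3^+$. These inequalities follow from (3.5) and $x_4<T/2$. The bound on $x_3^+$ also follows from (3.5). The bound on $T^+$ follows from $y_3^+\ge(1-\tau)y_3$ and $\ell^+=1+O(\varepsilon)$.

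The third row of $A$ and (3.5) give

$$y_3^+-2x_1^+=x_3^++2x_4^++6x_5^+-6x_6^++d_3^+=\beta+d_3^++O(\varepsilon V),$$

where

$$\beta=2x_3+\tfrac72x_4-\tfrac18T.$$

One of $x_1,y_3$ has been multiplied by $1-\tau$, so $0<\min(y_3^+,2x_1^+)\le3(1-\tau)$. Consequently the triple $(x_3^++y_3^+,\,x_1^+,\,x_5^+)$, which determines $V^+$, differs by $O(\varepsilon V+1-\tau+|d_3^+|)$ from

$$(z_1,z_2,z_3)=\big(\tfrac12T+2x_3+\beta_+,\ \tfrac12\beta_-,\ \tfrac18T\big).$$

Put $E=(T-28x_4)_+$. Then $\beta_-\le E/8\le T/8$, and

$$z_1=\tfrac38T+4x_3+\tfrac72x_4+\beta_- .$$

Using $x_4\le T/2$, we find

$$z_1+4z_3=\tfrac78(T+4x_4)+4x_3+\beta_-,\qquad z_1-28z_3\le4x_3.$$

Hence

$$\Phi(z_1,z_2,z_3)\le\tfrac78(T+4x_4)+8x_3+\tfrac34E\le\tfrac78V.$$

Since $\Phi$ is Lipschitz and $\ell^+=1+O(\varepsilon)$, this proves (3.6) for small $\varepsilon_0$. □

The last lemma shows that a wide neighborhood does not stop the step early.

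**Lemma 3.3.** *Suppose that $w_i\ge\pi\ell^2>0$ for $1\le i\le6$. Then $T\ge2\sqrt\pi$, and*

$$w_i(\alpha)\ge\Big(1+\frac{\alpha}{3\hat\alpha}\Big)\pi\ell^2\qquad\text{for }0\le\alpha\le(1-\sqrt\pi)\hat\alpha,\quad1\le i\le6.$$

**Proof:** The first assertion follows from $x_2+y_2\ge2\sqrt{w_2}$. It implies $\sqrt\pi\le\varepsilon/2$.

At $\alpha^*=(1-\sqrt\pi)\hat\alpha$, every variable retains at least the fraction $\sqrt\pi$ of its value. Together with Lemma 3.1 this gives

$$w_1(\alpha^*)\ge\sqrt\pi,\quad w_2(\alpha^*)\ge\tfrac12,\quad w_3(\alpha^*)\ge(1-O(\varepsilon))T\sqrt\pi,\quad w_i(\alpha^*)\ge T/5\ \ (i\ge4).$$

All these bounds are at least $3\pi/2$. Each $w_i(\alpha)$ is a product of positive affine functions on $[0,\alpha^*]$, so it is log-concave there. Thus $w_i(\alpha)\ge\pi(3/2)^{\alpha/\alpha^*}$, which implies the claim. □

## 4 Slow Convergence for LCP and QP

From now on $\bar x$ and $\bar y$ denote the first six components of $x$ and $y$. We apply Section 3 to them with $\lambda=\sigma_k\mu/\ell^2$. Successive iterates will be aligned with $e_1,e_2,e_3,e_1,\ldots$, and $T_k,V_k$ refer to this alignment.

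Consider the monotone LCP of dimension seven given by

$$\bar y=A\bar x,\qquad y_7=1. \tag{4.1}$$

Its gap is $7\mu=\ell^2+x_7$. Its unique solution is $x=0$, which is not strictly complementary.

Let $U(c)$ be the set of strictly feasible points that are aligned with $e_1$ and satisfy $V<c$ and $\mu/2<x_7<2\mu$. This set is open in the feasible set. It contains $x=(1,4v,v,v,v,v,1/6)$ for all small $v>0$.

Suppose that $x_7<2\mu$. Then $5\mu\le\ell^2\le7\mu$, so

$$\sigma_k/7\le\lambda\le1/5. \tag{4.2}$$

Adding the first six product equations in (2.1) gives $2\ell\,g^T\Delta\bar x=6\sigma_k\mu-\ell^2$. Hence $\Delta x^T\Delta y=(g^T\Delta\bar x)^2\le\ell^2/4$. It follows that

$$\mu(\alpha)=\mu\big(1-(1-\sigma_k)\alpha+\chi\alpha^2\big),\quad0\le\chi\le\tfrac14,\qquad x_7(\alpha)=(1-\alpha)x_7+\alpha\sigma_k\mu. \tag{4.3}$$

In particular, steps $\alpha\le1$ preserve $0<x_7<2\mu$, and steps $\alpha\le\sigma_k$ preserve $x_7>\mu/2$.

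**Theorem 4.1.** *For each $\sigma\in(0,1)$ there are constants $c,C>0$ with the following property. Let $s_k>0$ satisfy $s_{k+1}\ge0.95\,s_k$. Apply Algorithm 1 to (4.1) from a point of $U(cs_0)$, with any parameters satisfying $s_k\le\sigma_k\le\sigma$ and $1-\tau_k\le cs_k$. Then for all $k$*

$$(1-\sigma)\sum_{j=0}^{k-2}(1-\tau_j)\ \le\ \ln\frac{\mu_0}{\mu_k}\ \le\ C\Big(1+\sum_{j=0}^{k-1}\frac{1-\tau_j}{s_j}\Big).$$

**Proof:** Put $\varepsilon=\min(\varepsilon_0,1-\sigma)$ and $v_k=V_k/s_k$. Choose $c$ with $38C_0c\le\varepsilon/7$.

If $v_k\le38C_0c$, then (3.4) holds by (4.2), with $d=\Delta d=0$. Lemma 3.1 gives a step to the boundary of at most $14v_k\le2\varepsilon$, and $x_7$ stays positive along it. Lemma 3.2 gives

$$v_{k+1}\le\tfrac{18}{19}v_k+2C_0(1-\tau_k)/s_k\le38C_0c.$$

By induction these estimates hold for all $k$.

Summing the recursion and using $\mu_{k+1}\ge(1-\alpha_k)\mu_k$ with $\alpha_k\le14v_k$ gives the upper bound. For the lower bound, (4.3) and $\alpha_k\le2(1-\sigma)$ give $\mu_{k+1}\le(1-(1-\sigma)\alpha_k/2)\mu_k$. Also $\alpha_{k+1}\ge4T_{k+1}\ge4(1-\tau_k)$, by Lemmas 3.1 and 3.2 and (4.2). □

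**Corollary 4.1.** *In Theorem 4.1 let $s_k$ be constant. Then $\mu_k\to0$ if and only if $\sum(1-\tau_k)=\infty$. If $\tau_k\to1$, then $\mu_k^{1/k}\to1$, so the gap does not converge to zero even R-linearly.*

The parameters may be chosen adaptively. For example, a rule in Corollary 4.1 with $1-\tau_k=O(\mu_k)$ necessarily produces $\sum\mu_k=\infty$.

The theorem also covers $\sigma_k=s_k=1/(k+20)$ with $1-\tau_k=c/(k+20)^3$. These parameters satisfy the conditions $\sigma_k\to0$ and $\tau_k\to1$ of the superlinear theory [16], yet the gap stays bounded away from zero. That theory also assumes bounded $\mu_k/\min_iw_i^k$ and convergence to a strictly complementary solution, so there is no conflict.

**Theorem 4.2.** *There are constants $c,C>0$, depending only on $s$ and $\sigma$, with the following property. Apply Algorithm 2 to (4.1) from a point of $U(c)$, with any $\gamma\le\min_iw_i^0/\mu_0$ and any $\Gamma\ge13/2$. Then for all $k$*

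$$(1-\sigma)\sqrt\gamma\ \le\ 1-\frac{\mu_{k+1}}{\mu_k}\ \le\ C\sqrt\gamma+\frac{0.9^k}{100}.$$

*Hence, for every $L\ge1$, reaching $\mu_k\le2^{-L}\mu_0$ takes $\Theta(L/\sqrt\gamma)$ iterations.*

**Proof:** Put $\varepsilon=\min(\varepsilon_0,s/2,(1-\sigma)/2)$, and take $c$ with $21C_0c\le\varepsilon s/7$. The number $\pi=\gamma\mu/\ell^2$ lies in $[\gamma/7,\gamma/5]$. From $V_0\ge T_0\ge2\sqrt{\gamma/7}$ we get $\sqrt\gamma\le2V_0$.

We prove by induction that the iterates are aligned, that $\mu/2<x_7<2\mu$, and that

$$V_k\le0.9^kV_0+10C_0\sqrt\gamma. \tag{4.4}$$

The right side is at most $21C_0V_0$. So (3.4) holds for every centering parameter in $[s,1)$, and the corresponding step to the boundary is at most $2\varepsilon$. Lemma 2.1(iii) now shows that $\sigma_k\ge s$.

On $[0,\hat\alpha_k]$, (4.3) shows that $\mu(\alpha)$ decreases and that $\mu(\alpha)/2<x_7(\alpha)<2\mu(\alpha)$. In particular, all products are below $\frac{13}2\mu(\alpha)$. Therefore $\alpha_k=\alpha_k^\gamma<\hat\alpha_k$. Lemma 3.3 gives $1-\tau_k\le\sqrt\pi\le\sqrt\gamma$, and Lemma 3.2 completes the induction.

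Finally, $3\sqrt\gamma\le4T_k\le\alpha_k\le14V_k/s$, and

$$(1-\sigma)\alpha_k/2\le1-\mu_{k+1}/\mu_k\le\alpha_k.$$

The stated inequalities follow from (4.4) if also $14c/s\le1/100$. Summing them gives

$$(1-\sigma)k\sqrt\gamma\le\ln(\mu_0/\mu_k)\le2Ck\sqrt\gamma+0.2,$$

which proves the iteration count. □

By Lemma 2.2, both theorems also hold for a fixed convex QP with 14 variables, from the corresponding starting points.

The step $\alpha_k^\nu$ is what distinguishes the step rule of [4] from the LP rule of [14]. It is never active in Theorem 4.2. A small perturbation of the example shows that it cannot be dropped.

**Theorem 4.3.** *Let $\eta>0$ be a sufficiently small absolute constant, and let $\Gamma\ge6$. Apply Algorithm 2, with $\alpha_k^\nu$ omitted, to the positive definite LCP $y=(A+\eta I)x$. If the starting point is aligned with $e_1$ and $V_0$ is sufficiently small in terms of $s$ and $\eta$, then $\mu_{k+1}\ge(1+\eta/2)\mu_k$ for all $k$.*

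**Proof:** At each iteration scale so that $\ell=1$. Then $1/6\le\mu\le1/5$, $d=\eta x$ and $\Delta d=\eta\Delta x$. Fix a small absolute $\varepsilon\le\varepsilon_0$ and let $\eta\le\min(\varepsilon,1/(20C_0))$.

As long as $V\le\varepsilon s/6$, condition (3.4) holds and $\sigma_k\ge s$, as in the preceding proof. Since $(e_2-e_1)^T(b-a)=0$, Lemma 3.1 gives $\hat\alpha^2\Delta x^T\Delta y=O(\varepsilon)$. Hence $\mu(\alpha)<(1+\alpha/(3\hat\alpha))\mu$ on $(0,\hat\alpha]$. The upper restriction is void, so Lemma 3.3 gives $1-\tau_k\le\sqrt\gamma\le2V_0$.

Since $|d_3^+|=\eta x_3^+\le\eta V$, Lemma 3.2 gives $V^+\le0.95V+2C_0V_0$. Thus $V_k\le40C_0V_0$ for all $k$, and $\alpha_k\le\eta/2$ if $V_0$ is small. Finally,

$$\mu^+\ge(1-\alpha_k)\mu+\tfrac16\eta\|\alpha_k\Delta x\|^2\ge(1-\alpha_k+\eta)\mu,$$

because $\|\alpha_k\Delta x\|^2=2+O(\varepsilon)$. □

## 5 Slow Convergence for LP

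To obtain an LP we need a skew-symmetric matrix. For $\eta\ge0$, consider the LCP of dimension nine

$$\begin{aligned}\bar y&=(A-gg^T)\bar x+(x_7-1)g-\eta(x_8-x_9)e_1,\\ y_7&=1-g^T\bar x,\qquad y_8=1+\eta x_1,\qquad y_9=1-\eta x_1.\end{aligned} \tag{5.1}$$

Its matrix is skew-symmetric. Put

$$\zeta=x_7-1-\ell,\qquad u=\eta x_1,\qquad\psi=x_8-x_9,\qquad Z=\sum_{i=1}^7w_i-1.$$

At feasible points, direct substitution gives

$$\begin{aligned}d=\bar y-A\bar x&=\zeta g-\eta\psi e_1,& 9\mu&=1+\zeta+x_8+x_9,\\ \zeta&=Z+u\psi,&\psi&=w_8-w_9-u(x_8+x_9).\end{aligned} \tag{5.2}$$

Thus the first six coordinates behave as in Section 3 when $Z$ and $\eta$ are small. The step-length will be at most a small multiple of $Z$, so $Z$ cannot cross zero. The last two coordinates replenish $Z$ by an amount of order $\eta^2$ in each cycle.

For small $r>0$ and $0\le\eta\le r$, we start from the point determined by

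$$\bar x^0=r(1,4r^2,r^2,r^2,r^2,r^2)^T,\qquad w_8^0=w_9^0=\tfrac18,\qquad Z_0=r^3. \tag{5.3}$$

Here $\zeta=r^3+O(r^4)$ and $y_2=8r^3+\zeta$. The point is strictly feasible and aligned with $e_1$. It has $V_0\le30r^2$ and gap $5/4+r^3$, and it satisfies $r^6\mu_0\le w_i^0<8\mu_0$ for all $i$.

**Theorem 5.1.** *Fix $s\in(0,1)$. Let $r>0$ be sufficiently small in terms of $s$, and let $0\le\eta\le r$. Starting from (5.3), apply to (5.1) either*

(a) *Algorithm 1 with $\sigma_k\ge s$ and $1-\tau_k\le r^2\max(0.99^k,\eta^2)$, or*

(b) *Algorithm 2 with $0<\gamma\le r^6\eta^4$ and $\Gamma\ge8$.*

*Then $\mu_k>\frac34\mu_0$ for every $k$ with $k\eta^2\le r$.*

**Proof:** In this proof the $O(\cdot)$ constants, $c_1$ and $C_1$ depend only on $s$. A constant $K\ge30$ is chosen after them, and $r$ is chosen last. We write $\delta$ for the change of a quantity during a step.

We show by induction that, while $k\eta^2\le r$, the iterates are aligned and satisfy

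$$0<Z\le r^{5/2},\qquad V\le KZ/r, \tag{5.4}$$

$$r/2\le\ell\le2r,\qquad|w_8-\tfrac18|\le r,\qquad|w_9-\tfrac18|\le r,\qquad|w_8-w_9|\le\eta r^2. \tag{5.5}$$

This suffices, since $Z>0$ implies that the gap exceeds one. The assertions hold at the start. Assume that they hold through iteration $k$, and that $(k+1)\eta^2\le r$.

*The step.* By (5.2), (5.4) and (5.5),

$$\mu=\tfrac5{36}+O(r),\qquad u,\psi=O(\eta r),\qquad\zeta=Z+O(\eta^2r^2),\qquad V\le r.$$

Take any centering parameter in $[s,1)$. The last two product equations in (2.1) give $\Delta x_8,\Delta x_9=O(1+\eta\|\Delta\bar x\|)$. By the formula for $9\mu$ in (5.2), the same bound holds for $\Delta\zeta$, and hence for $\Delta d$. Since $\lambda$ is of order $r^{-2}$, condition (3.4) holds with $\varepsilon=\varepsilon_0$ when $r$ is small.

By Lemma 3.1, the first six pairs reach the boundary at a step $O(r^2V)$. Up to that step,

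$$\delta\bar x=O(r),\qquad\delta u=O(\eta r),\qquad\delta x_8,\ \delta x_9,\ \delta\zeta=O(\alpha+\eta r).$$

The last three pairs therefore change by $O(r)$ and stay positive. So $\hat\alpha_k=O(r^2V)$ is determined by the first six pairs.

In case (b), Lemma 2.1(iii) gives $\sigma_k\ge s$. Along the step, $\mu$ decreases, $w_7/\mu=36/5+O(r)$, and $w_8/\mu$ and $w_9/\mu$ equal $9/10+O(r)$. The other products are $O(r^2)$. Hence $\alpha_k=\alpha_k^\gamma$. Lemma 3.3, with $\pi=\gamma\mu/\ell^2\le\gamma/r^2$, gives $1-\tau_k\le r^2\eta^2$. Thus the step satisfies the conditions of (a).

*The recursion for $Z$.* Put $v_8=\delta u/(1+u)$ and $v_9=-\delta u/(1-u)$, so that $v_i=\delta y_i/y_i$. By (2.1),

$$\delta x_i\,\delta y_i=\alpha_k(\sigma_k\mu-w_i)v_i-w_iv_i^2\qquad(i=8,9). \tag{5.6}$$

Since $\delta x^T\delta y=0$, summing (2.2) over $i\le7$ yields

$$Z_{k+1}=Z_k-\kappa_k\alpha_k+D_k,\qquad D_k=w_8v_8^2+w_9v_9^2, \tag{5.7}$$

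where $\kappa_k=1-\frac{35}{36}\sigma_k+O(r)\in[1/40,2]$.

We have $D_k=O(\eta^2r^2)$. Unless the step goes from $e_2$ to $e_3$, Lemma 3.1 gives $|\delta x_1|\ge r/4$, and then $D_k=\Omega(\eta^2r^2)$. This happens in at least one of any two consecutive steps. Also $\alpha_k=O(KrZ_k)$, so $Z_{k+1}\ge0.99Z_k+D_k$ for small $r$. Together with $Z_0=r^3\ge\eta^2r^2$, this gives

$$Z_{k+1}\ge\max\big(0.99^{k+1}r^3,\ c_1\eta^2r^2\big) \tag{5.8}$$

for some $c_1>0$. Summing (5.7) and using $(k+1)\eta^2\le r$ now gives

$$Z_{k+1}=O(r^3),\qquad\sum_{j\le k}(\alpha_j+\eta^2r^2)=O(r^3). \tag{5.9}$$

This proves the first part of (5.4).

*The bounds (5.5).* By (2.2) and (5.6), $\delta w_8$ and $\delta w_9$ are $O(\alpha_k+\eta^2r^2)$. Since $v_8^2-v_9^2=O(\eta^3r^3)$, we also have

$$w_8^+-w_9^+=(1-\alpha_k-v_8^2)(w_8-w_9)+O\big(\eta r(\alpha_k+\eta^2r^2)\big).$$

By (5.9), the accumulated changes in $w_8$ and $w_9$ are $O(r^3)$, and $|w_8^+-w_9^+|=O(\eta r^4)$.

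Adding the first six product equations in (2.1) and using (5.2) gives

$$(2\ell+\zeta)\,\delta\ell+\ell\,\delta\zeta-\psi\,\delta u-u\,\delta\psi=O(\alpha_k).$$

Here $\delta\zeta=\delta Z+\delta(u\psi)=O(\alpha_k+\eta^2r^2)$. Hence $\delta\ell=O((\alpha_k+\eta^2r^2)/r)$, and $\ell^+=r+O(r^2)$ by (5.9). Thus (5.5) is preserved.

*The bound on $V$.* Let $j\in\{1,2,3\}$ be the index that plays the role of 3 in Lemma 3.2. If $j\ne1$, then $d_j^+=\zeta^+$. If $j=1$, there is the additional term $-\eta\psi^+$. In that case $x_1^+\le\ell V=O(r^2)$, so $\psi^+=O(\eta r^2)$ by (5.2) and (5.5). In both cases, by (5.8),

$$|d_j^+|\le Z_{k+1}+O(\eta^2r^2)=O(Z_{k+1}).$$

Also $1-\tau_k=O(Z_{k+1}/r)$ by (5.8). Lemma 3.2 therefore gives alignment of the new iterate and

$$V_{k+1}\le0.9V_k+C_1Z_{k+1}/r\le\big(\tfrac{10}{11}K+C_1\big)Z_{k+1}/r.$$

The choice $K=\max(30,11C_1)$ completes the induction. □

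**Corollary 5.1.** *Fix $s\in(0,1)$.*

(i) *There are an integer LP with 18 variables, a strictly feasible starting point and a constant $c>0$ such that the duality gap stays bounded away from zero in every run of Algorithm 1 with $\sigma_k\ge s$ and $1-\tau_k\le c\,(0.99)^k$.*

(ii) *For every sufficiently small $\gamma$ there are an LP with 18 variables and a starting point from which Algorithm 2, with $\Gamma\ge8$, needs $\Omega(\gamma^{-1/2})$ iterations to reduce the duality gap by a quarter. The data and the starting point are rational, of length $O(\log(1/\gamma))$. The ratio $\min_iw_i^0/\mu_0$ is bounded below independently of $\gamma$.*

**Proof:** Take $r$ to be a power of $1/2$, and apply Theorem 5.1 and Lemma 2.2. For (i) take $\eta=0$. For (ii) let $\gamma\le r^{10}$, and let $\eta$ be the smallest power of $1/2$ with $r^6\eta^4\ge\gamma$. Then $r/\eta^2\ge r^4/(4\sqrt\gamma)$. □

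## 6 Upper Bounds in Fixed Dimension

In this section Algorithm 2 is applied to an arbitrary monotone problem (1.1) with $n\ge2$. All constants depend only on $n$, $s$ and $\sigma$.

Put $a_0=\min((1-\sigma)/2,s/n^2)$. A *window* is a sequence of consecutive iterations with $\sum\alpha_k\le a_0$. By Lemma 2.1(iii), $\sigma_k\ge s$ throughout a window. Number its iterations from zero and define

$$m_k=\gamma\mu_0\prod_{j<k}(1-\alpha_j),\qquad z^k=w^k/m_k,\qquad t_k=\alpha_k\sigma_k\mu_k/m_{k+1}.$$

We call $t_k$ the *duration* of the step. Since $\gamma\mu_0/2\le m_{k+1}\le m_k\le\gamma\mu_k$, Lemma 2.1 gives

$$z_i^k\ge1,\qquad s\alpha_k/\gamma\le t_k\le2\alpha_k/\gamma,\qquad t_k\ge c\min_iz_i^k \tag{6.1}$$

for a constant $c>0$. From (2.2), (2.3) and $\alpha_k\le s/n^2$ we obtain

$$z_i^+=z_i+t+f_i,\qquad\sum_if_i\ge0,\qquad f_i\le\frac{t^2}{4z_i}+\frac t{4n}. \tag{6.2}$$

Let $S_j$ be the sum of the $j$ smallest components of $z$. Then $S_n\ge1/\gamma$, and the total duration of a window is at most $1/\gamma$. For $R\ge1$, call a step *$R$-short* if $t\le\sqrt R/(32n^2)$.

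**Lemma 6.1.** *Let $1\le j<n$ and $R\ge1$. Consider consecutive $R$-short steps, each beginning with $S_{j+1}\ge R$. If their total duration is $\theta$, then at their end $S_j\ge\min(\theta/2,R/(4n))$.*

**Proof:** By (6.2), one such step changes each component by at most $2t+nt^2\le R/(8n^2)$. All components outside the $j$ smallest are at least $R/n$.

If $S_j\le R/(2n)$, the set of the $j$ smallest components is therefore unchanged. Then (6.2) gives

$$S_j^+\ge S_j+t-\frac{n^2t^2}{4R}-\frac t4\ge S_j+\frac t2.$$

If $S_j>R/(2n)$, then $S_j^+\ge R/(4n)$. The assertion follows by induction on the steps. □

**Theorem 6.1.**

(i) *For $L\ge1$, Algorithm 2 reaches $\mu_k\le2^{-L}\mu_0$ in $O(\gamma^{-1+2^{-n}}L)$ iterations.*

(ii) *There is a constant $c'>0$ such that every infinite run has $\alpha_k\ge c'\sqrt\gamma$ for infinitely many $k$.*

**Proof:** (i) We claim the following for $1\le j\le n$ and $R\ge1$. If consecutive steps of a window have total duration $D$, and each begins with $S_j\ge R$, then their number is

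$$O\big((1+D/R)\,R^{1-2^{-j}}\big). \tag{6.3}$$

For $j=1$, and for every $j$ when $R<4n$, this follows from (6.1).

Assume the claim for $j$, and put $\kappa=2^{-j}$. Consider steps beginning with $S_{j+1}\ge R\ge4n$. Only $O(D/\sqrt R)$ of them are not $R$-short. They divide the others into $O(1+D/\sqrt R)$ runs. Consider one run, of duration $\theta$, and group its steps by the duration elapsed before they begin.

- By (6.1), only $O(1)$ steps begin before time 2.
- If $m\ge1$ and $2^{m-1}\le R/(4n)$, the steps beginning in $[2^m,2^{m+1})$ have $S_j\ge2^{m-1}$, by Lemma 6.1. Applying (6.3) to all but the last shows that there are $O(2^{m(1-\kappa)})$ of them.
- Any remaining steps have $S_j\ge R/(4n)$. They occur only if $\theta\ge R/(2n)$, so there are $O(\theta R^{-\kappa})$ of them.

The number of steps in the run is therefore

$$O\big(1+\theta^{1-\kappa}+\theta R^{-\kappa}\big)=O\big(R^{(1-\kappa)/2}+\theta R^{-\kappa/2}\big),$$

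as one sees by treating $\theta\le\sqrt R$ and $\theta>\sqrt R$ separately. Summing over the runs and adding the other steps gives $O(R^{(1-\kappa)/2}+DR^{-\kappa/2})$. This proves (6.3) for $j+1$.

Taking $j=n$ and $R=1/\gamma$ shows that a window has $O(\gamma^{-1+2^{-n}})$ steps. A maximal window together with the next step has $\sum\alpha_k>a_0$. By Lemma 2.1(i), it reduces $\mu$ by a constant factor. This proves (i).

(ii) By Lemma 2.1 every step is $\Omega(\gamma)$, so we may assume that $\gamma$ is small. Suppose that $\alpha_k<c'\sqrt\gamma$ for all large $k$. Among these iterations choose a window with $\sum\alpha_k\ge a_0/2$. Its duration $D$ lies in $[sa_0/(2\gamma),1/\gamma]$, and each of its steps has $t_k\le2c'/\sqrt\gamma$.

Put $R_j=(4n)^{j-n}D$. If $c'$ is small, every step is $R_j$-short for every $j$. Apply Lemma 6.1 successively for $j=n-1,\ldots,1$. We find that $S_1\ge R_1$ after a duration of at most

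$$2\sum_{j<n}R_j+n\max_kt_k<D.$$

By (6.1), the next step has duration at least $cR_1=\Omega(1/\gamma)$. For small $\gamma$ this contradicts $t_k\le2c'/\sqrt\gamma$. □

## 7 Concluding Remarks

We have shown that the dependence on the neighborhood in the complexity bound of [4] cannot be removed or made logarithmic. On one monotone LCP and from one starting point, widening the neighborhood makes Algorithm 2 arbitrarily slow, with asymptotic factor $1-\Theta(\sqrt\gamma)$. If the neighborhood is abandoned and $\tau_k\to1$ quickly, the gap need not tend to zero, even for LP with a fixed centering parameter.

By Theorem 6.1(ii), no family of examples of fixed dimension can keep all its steps of smaller order than $\sqrt\gamma$. We have not determined the worst-case *average* step-length. For $n\ge7$ the exponent of $1/\gamma$ in the iteration count is at most $1-2^{-n}$, and our examples attain $1/2$. We have also made no attempt to optimize the size of the set of starting points that leads into the trap.
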